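# A Dichotomy for First-Order MPE on Constraint-Free Three-Variable Skeletons and on Typed Fragments

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted algorithms for the *MPE* (Most Probable Explanation) query simplify a relational model by inspecting its *skeleton*, the pattern of logical variables in its atoms. Two such simplifications are the removal of uniformly assigned argument positions and conditioning on unary atoms. When both get stuck, either a rule is missing or the task is hard. This paper decides between the two for all skeletons with at most three logical variables per parfactor and no constraints, constants or repeated arguments. If the simplifications erase the skeleton, then MPE is polynomial in the domain size for all tables. Otherwise there are fixed finite ranges, tables and predicate priors, with zero entries allowed, for which it is not polynomial unless ETIME = NETIME. The same test classifies every *typed fragment*, of any arity and with any number of variables. Such a fragment specifies only the typed variables and the predicates that each parfactor may use, and allows constants and equality constraints.

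## 1 Introduction

Parfactor models [13] and Markov logic networks [14] describe large probabilistic networks by a few first-order patterns. Inference is called *domain-lifted* if it runs in time polynomial in the number of individuals [18]. With two logical variables per parfactor, this is possible both for marginal inference [17; 18] and for MPE [11].

For MPE one can go further. Apsel and Brafman [1] showed that entire argument positions can often be dropped, because some optimal assignment does not depend on them. They also observed that conditioning exposes more of these *uniform assignments*. Later work gave other sufficient conditions, notably non-shared models [15] and the single occurrence rule [10], which also extends to marginal MAP [16].

Much less is known about the models on which these rules fail. Jaeger [8] proved that, unless ETIME = NETIME, no algorithm for marginal inference in quantifier-free models is polynomial in the domain size and the length of the weights. Beame et al. [2] constructed one three-variable sentence whose models are hard to count. Neither result says whether MPE is hard for a given pattern, such as $r(X,Y),r(Y,Z)$. The dichotomy for probabilistic databases [5] does not apply either, since there every ground atom has its own weight.

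The main contribution of this paper is a proof that uniform assignments and conditioning are complete in two settings. We apply the two reductions symbolically for as long as possible, and call what remains the *core*. An empty core gives a domain-lifted algorithm. For constraint-free three-variable skeletons (Theorem 1), and for all typed fragments (Theorem 2), a nonempty core gives a fixed model that has no such algorithm unless ETIME = NETIME. To our knowledge, no structural classification of this kind was known for first-order MPE beyond two variables.

The algorithmic half combines known ideas: uniform assignments [1; 10], group inversion [17] and conditioning [7; 9]. The new half is the lower bound. Its difficulty is that a core may contain no equality, no triangle of atoms, and no parfactor that repeats a predicate. The input is only the domain size. We show that maximization alone can still force the individuals into linear orders.

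We give background and a walk-through first. Formal definitions and the dichotomy follow, and then the extension to fragments and some examples. Full proofs are in the Appendix.

## 2 Background

### 2.1 Model Representation

An *atom* has the form $P(X_1,\dots,X_k)$, where the logical variables $X_i$ are distinct. A *scope* is a finite set of atoms, together with an equivalence relation that says which of their variables are *comparable*. A *skeleton* $\Sigma$ is a finite set of scopes. It is *constraint-free* if no two distinct variables are comparable, and *three-variable* if every scope has at most three variables.

By convention, a skeleton contains a one-atom scope, without comparisons, for each of its predicates. We do not list these scopes. Their tables are the *priors*, which correspond to unit clauses in Markov logic.

A *model* on $\Sigma$ consists of a finite range for each predicate, a finite set of *groups*, and a table $\phi$ of nonnegative rationals for each scope. A scope with its table is a *parfactor*. A table entry may depend on the values of the atoms, on the groups of the variables, and on which comparable variables are equal. Groups represent types, constants and unary evidence.

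A *domain* $\mathcal D$ is a set of $n$ individuals, each in one group. The weight of an assignment $v$ to the ground atoms is

$$w(v)=\prod_{\phi}\prod_{\theta}\phi(\theta,v),$$

where $\theta$ ranges over all maps from the variables of the scope of $\phi$ to $\mathcal D$.

### 2.2 First-Order MPE and Its Complexity

The MPE task is to find an assignment of maximum weight, together with that weight. As in [1], the weight is not normalized.

A skeleton is *liftable* if, for all fixed ranges and every fixed number of groups, MPE can be solved in time polynomial in $n$ and in the bit length of the tables.

A *tally language* is a subset of $\{1\}^*$. A skeleton is *hard* if, for every tally language $L\in\mathrm{NP}$, there are

- a fixed model on the skeleton, and
- a polynomial-time map from $1^t$ to an explicitly listed domain and a threshold $\tau$,

such that $1^t\in L$ exactly when the MPE weight is at least $\tau$.

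ETIME and NETIME denote deterministic and nondeterministic time $2^{O(m)}$ on inputs of length $m$. They differ if and only if some tally language lies in $\mathrm{NP}\setminus\mathrm P$ [3]. Under this assumption, which is the one used in [8], a hard skeleton carries a fixed model whose MPE cannot be found in time polynomial in $n$.

## 3 Walk-through: Where Simplification Ends

### 3.1 A Skeleton That Dissolves

Consider this extension of the friends/knows model of [1]:

$$\phi_1: fr(Y,X),fr(Z,X),k(Y,Z),k(Z,Y)\qquad \phi_2: fr(Y,X),p(X),p(W).$$

We first condition on how many individuals take each value of $p$. The variable $W$ disappears. Two individuals in the role of $X$ now never meet in a ground factor, so individuals with the same value of $p$ may receive the same column of $fr$. This makes $fr$ unary, and we condition on it too. What remains is $k(Y,Z),k(Z,Y)$, a separate small problem for each unordered pair.

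### 3.2 A Skeleton That Does Not

Now consider

$$\phi_1: r(X,Y),s(X,Z)\qquad \phi_2: r(X,Y),s(Z,Y).$$

Neither simplification applies, although the skeleton looks weak. If $r$ and $s$ are viewed as matrices, the weight depends only on how often each value occurs in each row and each column. The intuition for its hardness is as follows.

Suppose that the columns already have ranks $0,\dots,n-1$, readable from their value counts. Let each row select a set of columns and pay their ranks. A row that selects $u$ columns then pays about $u^2/2$. Next, charge pairs of rows for the overlap of their selections. This pushes the sizes of the selections apart, and with suitable linear terms the cheapest sizes are $0,\dots,n-1$. Ranked columns thus produce ranked rows, and ranked rows produce ranked columns.

This reasoning is circular, since rows and columns might lose their ranks together. To break the circle, each row selects from $K$ copies of the columns, laid end to end and scaled by $1/K$. Errors in the column ranks then have only a small effect on the rows. For a large constant $K$, the exactly ranked assignments are the only optimal ones.

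The optimal selections form staircases. The difference of two neighboring staircases is a matching, and a few matchings define a grid on which a computation can be checked. Nearly triangular matrices have been used to transmit information in discrete tomography [4], and a related threshold argument appears in [6]. There the row and column sums are part of the input, whereas here they must be forced. Defining a grid from several orders is familiar from two-variable logic [12].

## 4 Formal Definitions

### 4.1 Classes and Tightness

A *position* is an argument place of a predicate. Two positions are *linked* if, in some scope, they are occupied by the same variable or by comparable variables. The connected components of this relation are the *classes*. Without comparisons, they are the equivalence classes of [10]. A variable belongs to the class of its positions.

A class $C$ is *tight* if, in every scope, each atom that contains a variable of $C$ contains all the variables of $C$ in that scope.

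**Example 4.1.** In $fr(Y,X),fr(Z,X),k(Y,Z)$, the class of $X$ is tight and the class of $Y,Z$ is not. In $k(Y,Z),k(Z,Y)$ there is one class, and it is tight although it occurs twice.

### 4.2 Reductions and the Core

We use two operations on skeletons.

- *Conditioning* deletes all atoms of a predicate of arity at most one.
- *Uniform reduction* deletes all positions of a tight class, lowering arities accordingly.

Variables that are left in no atom are dropped, and so are empty scopes. A skeleton is *irreducible* if neither operation applies.

---

**Algorithm 1:** CORE

**input:** a skeleton $\Sigma$
**output:** an irreducible skeleton

**while** $\Sigma$ has a predicate of arity at most one, or a tight class, **do** apply the corresponding operation
**return** $\Sigma$

---

The output is the *core* of $\Sigma$. All results below hold for any order of the operations.

## 5 The Dichotomy

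**Theorem 1.** *Let $\Sigma$ be a constraint-free three-variable skeleton, with atoms and priors as in Section 2.1. If its core is empty, then $\Sigma$ is liftable. Otherwise $\Sigma$ is hard, by models with a single group.*

The hard models therefore use no evidence, constants or equality, and their tables do not depend on $n$. The theorem follows from Propositions 1 and 3.

### 5.1 Empty Cores

**Proposition 1.** *Every skeleton with an empty core is liftable.*

*Proof outline.* Conditioning enumerates polynomially many histograms. A tight class splits part of the ground model into pieces that are independent given the rest. The pieces come in boundedly many kinds, and pieces of one kind can be assigned alike. See Appendix A. □

### 5.2 Nonempty Cores

Call a model *tame* if it has a single group, and entries other than 0 and 1 occur only in

- tables of scopes with three variables, and
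- priors of predicates that occur in such scopes.

**Proposition 2.** *Every nonempty, irreducible, constraint-free three-variable skeleton whose atoms are all binary is hard, by tame models.*

*Proof outline.* In each class, the failure of tightness supplies the overlap charge of Section 3.2. We combine these charges into one quadratic function whose minimizers are staircases. Zero table entries then require the staircases to carry an accepting computation, so the minimum remains attainable exactly when such a computation exists. See Appendix B. □

**Proposition 3.** *Every constraint-free three-variable skeleton with a nonempty core is hard, by models with a single group.*

*Proof outline.* Fusing the scopes of the core along their ternary atoms gives a skeleton to which Proposition 2 applies. Ternary atoms can simulate the fused scopes, and tameness allows us to undo the reductions. See Appendix C. □

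### 5.3 Complexity Analysis

Each round of Algorithm 1 removes a predicate or a position, and needs one computation of connected components. The test is thus polynomial in the size of the skeleton, and it reads neither tables nor domain sizes. The degree of the polynomial in Proposition 1 depends on the skeleton, the ranges and the number of groups.

## 6 Any Number of Variables: Typed Fragments

Completeness results in lifted inference usually restrict the variables of a parfactor, but not the way they are arranged in atoms. We now classify families of this kind.

Let each position have a *type*, and let different types have disjoint populations. A *template* is a finite set of typed variables together with a finite set of predicates. A *fragment* $\mathcal F$ is a finite set of templates.

A model in $\mathcal F$ has finitely many parfactors, each over the variables of one template. A parfactor may use any well-typed atoms of the template's predicates, including atoms with constants and repeated variables. Its groundings may be restricted by any Boolean combination of equalities between terms of the same type. The fragment is *liftable* if MPE is polynomial in the total population size for each fixed model in it. *Hard* is defined as for skeletons.

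We associate a skeleton $\Sigma(\mathcal F)$ with $\mathcal F$. It has a predicate $P_I$ for every predicate $P$ and every subset $I$ of its positions. Each template gives one scope, which consists of all well-typed atoms of its predicates $P_I$ on distinct variables of the template. Variables of the same type are comparable.

**Theorem 2.** *A fragment $\mathcal F$ is liftable if the core of $\Sigma(\mathcal F)$ is empty. Otherwise it is hard, by models with one constant per type.*

*Proof outline.* Every model in $\mathcal F$ can be written on $\Sigma(\mathcal F)$. Conversely, the pairs of overlapping binary atoms in a nonempty core form a skeleton to which Proposition 2 applies. See Appendix D. □

## 7 Examples

The table applies Theorem 1. Semicolons separate scopes.

| Skeleton | Status |
|---|---|
| $s(X),fr(X,Y),s(Y)$ | liftable |
| $fr(Y,X),fr(Z,X),k(Y,Z)$ | liftable |
| $r(X,Y),s(Y,Z),t(Z,X)$ | liftable |
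| $r(X,Y),r(X,Z)$ | liftable |
| $r(X,Y),r(Y,Z)$ | hard |
| $r(X,Y),r(X,Z);\ \ r(X,Y),r(Z,Y)$ | hard |
| $r(X,Y),s(X,Z);\ \ r(X,Y),s(Z,Y)$ | hard |
| $fr(Y,X),fr(Z,X),k(Y,Z);\ \ fr(Y,X),fr(Y,W)$ | hard |

For Theorem 2, take the predicates *advises*(professor, student) and *coauthor*(professor, professor). The template with both predicates, two professor variables and one student variable is liftable. The fragment becomes hard if we add a template with *advises*, one professor variable and two student variables.

## 8 Conclusion

For constraint-free three-variable skeletons and for typed fragments, uniform assignments and conditioning account for every liftable case, assuming ETIME ≠ NETIME. Any further rule in these settings must use information that the skeleton or fragment omits, such as table entries or range sizes.

The classification has two limits. First, a hard skeleton may still be easy for particular tables. Our hard models use large ranges and zero entries. They can be made Boolean by replacing each predicate with several predicates on the same arguments. Second, we do not classify individual skeletons that have constraints or more than three variables. Further rules are needed there. For example, $r(X,Y),r(Z,W)$ is irreducible, yet it is liftable by counting the values of $r$.

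## Appendix – Proofs

### A. Proof of Proposition 1

We show that each operation reduces an MPE task to polynomially many tasks on the reduced skeleton. Constant factors are kept aside, and $0^0=1$.

**Conditioning.** For a predicate of arity zero, try each value. Let $P$ be unary. Permutations of $\mathcal D$ that preserve groups also preserve weights. It therefore suffices to try one assignment to $P$ for each choice of the number of individuals with each value in each group. There are polynomially many choices. For each one, refine the groups by the value of $P$. The tables can then read this value from the groups.

If a variable $X$ is left in no atom, multiply the table over all values of $X$. Either $X$ equals one of the individuals taken by the variables comparable with it, or it is another member of some group. The number of possibilities of each kind depends only on the groups and the equality pattern of those variables, which are mutually comparable. So the product is a valid table.

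**Uniform reduction.** Let $C$ be tight. If two positions in $C$ are linked, their predicates have equally many positions in $C$. Hence there is a number $k$ such that every predicate meeting $C$ has $k$ positions in $C$, and every scope meeting $C$ has $k$ variables in $C$.

The *key* of such a ground atom or ground factor is the multiset of the $k$ individuals at these positions or variables. All other ground atoms and factors are *keyless*. By tightness, a factor with a key involves only keyless atoms and atoms with that same key. Once the keyless atoms are fixed, different keys therefore give independent problems.

Call two keys *similar* if a group-preserving permutation maps one to the other. Apply this permutation to the positions and variables of $C$ only. It fixes the keyless atoms. It also preserves all tables, because no variable of $C$ is comparable with a variable outside $C$. Similar keys thus give isomorphic problems, and an optimal solution for one can be copied to all.

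Choose one representative of each similarity class of keys. Their number is bounded in terms of $k$ and the number of groups. For each predicate and each tuple of arguments outside $C$, bundle the ground atoms with representative keys into one random variable. Define the new table of a scope that meets $C$ as the product of the old entries over the groundings of its $C$-variables that have a representative key, each raised to the size of its similarity class. This is a model on the reduced skeleton with the same MPE weight. An MPE of the original model is recovered by copying.

The number of operations is fixed. Ranges and numbers of groups stay bounded, and bit lengths grow by a polynomial factor in each operation. The total time is polynomial. □

### B. Proof of Proposition 2

Fix a skeleton $\Sigma$ as in the proposition.

#### B.1 Ports and Matrices

Identify two positions whenever, in some scope, one variable occupies them in two atoms on the same pair of variables. The resulting equivalence classes are called *ports*. Passing to the other position of a predicate gives each port $p$ a *reverse* port $\bar p$, possibly $p$ itself.

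Ports $p$ and $q$, possibly equal, are *adjacent* if some scope has atoms on $\{X,Y\}$ and $\{X,Z\}$, with $Y$ and $Z$ different variables, in which $X$ occupies positions of $p$ and $q$ respectively. The classes of $\Sigma$ are the connected components of this graph. A port, and its class, are *active* if the port is adjacent to some port.

**Lemma 1.** *Every class $A$ satisfies at least one of the following:*

1. *it contains ports $p,q$ such that $\bar p$ and $\bar q$ are adjacent;*
2. *it is active, and contains both $p$ and $\bar p$ for some port $p$.*

*If $\bar p$ is inactive, then $p$ is adjacent to itself. Some port is active together with its reverse.*

*Proof.* Since $A$ is not tight, some scope has an atom on $\{X,Y\}$ and a third variable $Z$, with $X$ and $Z$ in $A$. If $Z$ lies in an atom on $\{Z,Y\}$, case 1 holds. Otherwise it lies in an atom on $\{Z,X\}$, and case 2 holds.

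An inactive port forms a class by itself, and this class must satisfy case 1. That proves the second claim, and shows that an active class exists. Either case, applied to an active class, gives the last claim. □

A *matrix at $p$* is a function $M$ from $\mathcal D^2$ to a fixed finite set. To store it, add a field to the range of a predicate for each of its positions in $p$. The field holds $M(x,y)$ when $x$ is at that position and $y$ is at the other. In each scope that identifies two positions of $p$, zero entries force the two fields to agree. In this way the assignments that satisfy the constraints represent any fixed collection of freely chosen matrices. The transpose of a matrix at $p$ is available at $\bar p$.

At an active port we can also store a *label*, meaning a matrix that depends only on $x$. Take a second matrix $M'$ at an adjacent port, and require $M(x,y)=M'(x,z)$ for all $x,y,z$.

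We use the standard inner product and norm on $\mathbb R^{\mathcal D}$, and treat numbers as constant vectors. Let $V_p$ consist of the vectors

$$x\mapsto c+\sum_y f(M(x,y)),$$

where $M$ lists the matrices available at $p$, and $c,f$ are rational and independent of $n$. In particular, $V_p$ contains row sums and the constants $1$ and $n$.

A function is *expressible* if it is a fixed rational combination of products $\langle v,v'\rangle$, with $v\in V_p$ and $v'\in V_q$ for adjacent ports $p,q$. Such a product expands into

- a sum over the groundings of a scope that witnesses the adjacency,
- sums over the ground atoms of two predicates of that scope, and
- a multiple of $n$.

Hence, for every expressible $H$, there are a positive integer $\alpha$ and a rational $\alpha'$ such that a fixed tame model gives the matrices the weight

$$2^{-\alpha H+\alpha' n}.\tag{1}$$

#### B.2 An Overlap Inequality

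Let $S\subseteq[0,\infty)$ be a finite union of bounded intervals, with measure $|S|$. For $a\ge0$ put

$$d(S,a)=\int_{S\triangle[0,a)}|t-a|\,dt=\int_S t\,dt-a|S|+\frac{a^2}2.$$

It follows that

$$d(S,a)=d(S,|S|)+\tfrac12(|S|-a)^2.\tag{2}$$

Fix $\eta=2^{-10}$.

**Lemma 2.** *Let $0\le u_0\le\dots\le u_{n-1}$ and $\delta_i=u_i-i$. For sets $S_i,T_i$ as above, put $e=\sum_i\big(d(S_i,u_i)+d(T_i,u_i+\eta)\big)$. Then*

$$\sum_{i\le k}|S_i\setminus T_k|+\sum_{i>k}|T_k\setminus S_i|\le\tfrac14\|\delta\|^2+(16+6/\eta)\,e.$$

*Proof.* Let $f_i(r)$ be the measure of the points of $S_i\triangle[0,u_i)$ at distance at least $r$ from $u_i$. This function is nonincreasing, and $\int_0^\infty f_i=d(S_i,u_i)$. Also $f_i(0)^2\le4d(S_i,u_i)$, because the integral of $|t-u_i|$ over a set of measure $\mu$ is at least $\mu^2/4$. Define $f'_k$ in the same way from $T_k$ and $u_k+\eta$.

The *gap* $z$ of a pair $(i,k)$ is $u_k+\eta-u_i$ if $i\le k$, and $u_i-u_k-\eta$ otherwise. If $z\ge0$, split at the midpoint of $u_i$ and $u_k+\eta$. This bounds the term of the pair by $f_i(z/2)+f'_k(z/2)$. In all cases $z\ge-\eta$, so the term is at most $\eta+f_i(0)+f'_k(0)$.

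*Pairs with $i=k$.* The gap is $\eta$, so these pairs contribute at most $2e/\eta$.

*Pairs with $i\ne k$ and $|u_i-u_k|\ge|i-k|/2$.* The gap is at least $|i-k|/4$. We have $\sum_{k\ne i}f_i(|i-k|/8)\le16\int_0^\infty f_i$, and likewise for $f'_k$. These pairs contribute at most $16e$.

*The remaining pairs.* Here $|\delta_i-\delta_k|>|i-k|/2$, so $|i-k|<4\max(|\delta_i|,|\delta_k|)$. The sum of $|i-k|$ over these pairs is therefore at most

$$4\sum_i\ \sum_{1\le r<4|\delta_i|}r\le64\|\delta\|^2.$$

Each term is at most

$$3\eta|i-k|+\big(f_i(0)-\eta|i-k|\big)_++\big(f'_k(0)-\eta|i-k|\big)_+.$$

Moreover, $\sum_{k\ne i}(f_i(0)-\eta|i-k|)_+\le f_i(0)^2/\eta$, and likewise for $f'_k$. These pairs contribute at most $192\eta\|\delta\|^2+4e/\eta$. Finally, $192\eta<1/4$. □

#### B.3 Forcing Ranks

Let $n$ be odd. Let $K\ge2^{12}$ be a power of two, to be fixed later. A *sort* is a pair $(A,i)$, where $A$ is an active class and $i\in\{1,2,3,4\}$.

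For every active port $p$, all $i,j\in\{1,2,3,4\}$ and every $\sigma\in\{0,1,2,\eta K\}$, introduce a *gauge* $g=(p,i,j,\sigma)$. It consists of 0/1 matrices $M_{g,0},\dots,M_{g,K-1}$ at $p$. Its sort is $(\text{class of }p,\ i)$. The number of gauges does not depend on $K$. Put

$$u_g(x)=\frac1K\sum_{\ell,y}M_{g,\ell}(x,y),\qquad w_g=u_g-\frac\sigma K,\qquad c_{g,\ell}(y)=\sum_xM_{g,\ell}(x,y).$$

Then $u_g,w_g\in V_p$ and $c_{g,\ell}\in V_{\bar p}$.

The gauge is *priced* if $\bar p$ is active. In that case, fix a port $q$ adjacent to $\bar p$ and put $g^+=(q,j,1,0)$.

A *ranking* gives each sort a bijection $\mathcal D\to\{0,\dots,n-1\}$. Write $\rho_g$ for the bijection of the sort of $g$. The gauges are *canonical* for a ranking if $w_g=\rho_g$ for all $g$ and, for all priced $g$,

$$M_{g,\ell}(x,y)=1\iff \ell n+\rho_{g^+}(y)<K\rho_g(x)+\sigma.\tag{3}$$

Since $K\rho_g(x)+\sigma<Kn$, condition (3) implies $w_g=\rho_g$, and canonical gauges exist for every ranking.

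**Lemma 3.** *There are a constant $K$, an expressible function $H$ of the gauges and some auxiliary matrices, and a rational polynomial $H_0$, such that for all odd $n$:*

1. *$H\ge H_0(n)$, and equality implies that the gauges are canonical for some ranking;*
2. *for every ranking, equality is attained with canonical gauges.*

*Proof.* **Step 1: the function.** For a priced gauge put $\kappa_g=(K+1)(n-1)/2+\sigma$ and

$$Q_g=\frac1{K^2}\sum_\ell\Big\langle c_{g,\ell},\ \ell n+w_{g^+}+\tfrac12\Big\rangle-\Big\langle\frac\sigma K,u_g\Big\rangle-\frac1{K^2}\langle\kappa_g,w_{g^+}\rangle.$$

For an unpriced gauge put $Q_g=\frac12\|w_g\|^2$. Both are expressible, the latter because its port is adjacent to itself by Lemma 1. Define

$$\hat Q_g=Q_g+K^{-2}Q_{g^+}+K^{-4}Q_{g^{++}}+\cdots,$$

where the series ends if it reaches an unpriced gauge. The sequence of gauges is finite or eventually periodic. So $\hat Q_g$ is a finite rational combination of the functions $Q_h$, and is expressible.

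For each sort $(A,i)$, choose two gauges $a,b$ and an expressible term $J$ according to Lemma 1.

- In case 1, take $a=(p,i,1,0)$ and $b=(q,i,1,\eta K)$, and put
$$J=\frac1K\sum_\ell\langle c_{a,\ell},c_{b,\ell}\rangle.$$
- In case 2, take ports $q$ adjacent to $p$ and $q'$ adjacent to $\bar p$. Let $a=(q,i,1,0)$ and $b=(q',i,1,\eta K)$. With a new 0/1 matrix $N$ at $p$, put
$$J=\sum_{x,z}\big(N(x,z)u_a(x)+(1-N(x,z))u_b(z)\big).$$

A *tie* is a pair of distinct gauges of the same sort at adjacent ports. The ties connect all gauges of each sort. With an integer $\Lambda>0$ to be chosen, let

$$H=\Lambda\sum_{\text{ties }\{g,h\}}\big(\hat Q_g+\hat Q_h-\langle w_g,w_h\rangle\big)+\sum_{\text{sorts}}\big(J+\hat Q_a+\hat Q_b-\langle n,u_a\rangle-\langle n-1,u_b\rangle\big).$$

**Step 2: distance from canonical gauges.** Fix any ranking. For priced $g$, let $S_g(x)$ be the union of the intervals

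$$\Big[\frac{\ell n+\rho_{g^+}(y)}K,\ \frac{\ell n+\rho_{g^+}(y)+1}K\Big)$$

over all $(\ell,y)$ with $M_{g,\ell}(x,y)=1$. For unpriced $g$, let $S_g(x)=[0,u_g(x))$. In both cases $|S_g(x)|=u_g(x)$. Put

$$\delta_g=w_g-\rho_g,\qquad D_g=\sum_xd(S_g(x),u_g(x)),\qquad E_g=D_g+\tfrac12\|\delta_g\|^2,\qquad E=\sum_gE_g.$$

By (2), $E_g=\sum_xd(S_g(x),\rho_g(x)+\sigma/K)$. For priced $g$, this gives

$$E_g=K^{-2}\sum\big|\ell n+\rho_{g^+}(y)+\tfrac12-K\rho_g(x)-\sigma\big|,\tag{4}$$

where the sum is over the entries $(\ell,x,y)$ that violate (3). Thus $E=0$ exactly when the gauges are canonical.

**Step 3: column sums.** Let $g$ be priced. Under (3),

$$c_{g,\ell}(y)=n-1-\Big\lfloor\frac{\ell n+\rho_{g^+}(y)-\sigma}K\Big\rfloor.$$

Since $n$ and $K$ are coprime, $\ell n$ runs through all residues modulo $K$. Hence $\sum_{\ell=0}^{K-1}\lfloor(\ell n+r)/K\rfloor=r+(n-1)(K-1)/2$ for every integer $r$. Therefore the vector

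$$\gamma_g=\sum_\ell c_{g,\ell}-\kappa_g+\rho_{g^+}$$

vanishes under (3).

In general, let $\nu(\ell,y)$ be the number of $x$ for which $(\ell,x,y)$ violates (3). Any $\nu$ distinct elements of $\mathbb Z+\frac12$ have absolute values that sum to at least $\nu^2/4$. So (4) gives $\sum_{\ell,y}\nu(\ell,y)^2\le4K^2E_g$. Since $|\gamma_g(y)|\le\sum_\ell\nu(\ell,y)$, the Cauchy–Schwarz inequality yields

$$\|\gamma_g\|^2\le4K^3E_g.\tag{5}$$

**Step 4: expanding $\hat Q_g$.** Write $\doteq$ for equality up to a rational polynomial in $n$ that depends neither on the matrices nor on the ranking. For priced $g$, substitute $w_{g^+}=\rho_{g^+}+\delta_{g^+}$ into $Q_g$, and use

$$K^{-2}\sum_\ell\langle c_{g,\ell},\ \ell n+\rho_{g^+}+\tfrac12\rangle=\sum_x\int_{S_g(x)}t\,dt=D_g+\tfrac12\|u_g\|^2.$$

This gives

$$Q_g\doteq D_g+\tfrac12\|w_g\|^2+K^{-2}\langle\gamma_g-\rho_{g^+},\delta_{g^+}\rangle.$$

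Also $2\langle\rho_{g^+},\delta_{g^+}\rangle\doteq\|w_{g^+}\|^2-\|\delta_{g^+}\|^2$. Hence

$$Q_g\doteq\tfrac12\|w_g\|^2-\tfrac1{2K^2}\|w_{g^+}\|^2+D_g+\varepsilon_g,\qquad \varepsilon_g=K^{-2}\big(\langle\gamma_g,\delta_{g^+}\rangle+\tfrac12\|\delta_{g^+}\|^2\big).$$

By (5) and $\|\delta_{g^+}\|^2\le2E$, we have $\varepsilon_g\ge-3K^{-1/2}E$. For unpriced $g$ we have $D_g=0$, and we set $\varepsilon_g=0$.

The squared norms of the $w$'s telescope in $\hat Q_g$. All $D_h$ are nonnegative, so

$$\hat Q_g\doteq\tfrac12\|w_g\|^2+D_g+R_g,\qquad R_g\ge-4K^{-1/2}E.\tag{6}$$

Here $R_g=\varepsilon_g+K^{-2}(D_{g^+}+\varepsilon_{g^+})+\cdots$, which vanishes when $E=0$.

**Step 5: expanding $H$.** Put

$$\Pi=\sum_{\text{ties }\{g,h\}}\big(D_g+D_h+\tfrac12\|\delta_g-\delta_h\|^2\big).$$

For each sort, with bijection $\rho$, put

$$\xi=\langle n-\rho,u_a\rangle+\langle n-1-\rho,u_b\rangle-J.$$

Substituting (6) into $H$ and completing the squares gives a rational polynomial $H_0$ with

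$$H=H_0(n)+\Lambda\Pi+\sum_{\text{sorts}}(E_a+E_b-\xi)+\sum_g\beta_gR_g.\tag{7}$$

The coefficients $\beta_g\ge0$ depend only on $\Sigma$ and $\Lambda$.

In case 1, the gauges $a$ and $b$ are priced, and $a^+,b^+$ have the same sort. Hence $J=\sum_{x,z}|S_a(x)\cap S_b(z)|$, and

$$\xi=\sum_{\rho(x)\le\rho(z)}|S_a(x)\setminus S_b(z)|+\sum_{\rho(x)>\rho(z)}|S_b(z)\setminus S_a(x)|.\tag{8}$$

In case 2, $J\ge\sum_{x,z}\min(u_a(x),u_b(z))$. So $\xi$ is at most the right side of (8), with the sets replaced by $[0,u_a(x))$ and $[0,u_b(z))$.

For canonical gauges, $S_a(x)=[0,\rho(x))$ and $S_b(z)=[0,\rho(z)+\eta)$. Then $\xi=0$ in case 1. In case 2, we get $\xi=0$ by setting $N(x,z)=1$ exactly when $\rho(x)\le\rho(z)$. All terms of (7) after $H_0(n)$ vanish, which proves claim 2.

**Step 6: the lower bound.** Given arbitrary matrices, choose the ranking so that, in each sort, $u_a$ is nondecreasing in the rank. Apply Lemma 2 to (8), with the sorted values of $u_a$ as the $u_i$. Using (2), we obtain in both cases

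$$\xi\le\tfrac14\|\delta_a\|^2+(16+6/\eta)\big(D_a+D_b+\tfrac12\|\delta_a-\delta_b\|^2\big).$$

Any two gauges of one sort are joined by a path of ties of bounded length. By the triangle inequality along these paths, there are positive integers $k_1,k_2$, depending only on $\Sigma$, such that

$$\sum_{\text{sorts}}(E_a+E_b-\xi)\ge\tfrac14\sum_{\text{sorts}}\|\delta_a\|^2-k_1\Pi,\qquad E\le k_2\Big(\Pi+\tfrac14\sum_{\text{sorts}}\|\delta_a\|^2\Big).$$

Take $\Lambda=k_1+1$. Then (6) and (7) give

$$H-H_0(n)\ge\Big(\frac1{k_2}-\frac4{\sqrt K}\sum_g\beta_g\Big)E.$$

Neither $k_2$ nor $\sum_g\beta_g$ depends on $K$. Fix $K$ so large that the bracket is positive. This proves claim 1. □

#### B.4 Encoding a Computation

Let $\Gamma$ be a finite alphabet, and let $W,W'\subseteq\Gamma^4$. A *solution of length $n$* consists of a shift $m\in\mathbb Z_n$ and a word $\lambda:\mathbb Z_n\to\Gamma$ such that the window

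$$(\lambda_i,\ \lambda_{i+1},\ \lambda_{i+m},\ \lambda_{i+m+1})$$

lies in $W$ for $i\ne n-1$, and in $W'$ for $i=n-1$.

**Lemma 4.** *For every tally language $L\in\mathrm{NP}$ there are $\Gamma,W,W'$ and a polynomial-time map $1^t\mapsto1^n$, with $n$ odd, such that $1^t\in L$ exactly when a solution of length $n$ exists.*

*Proof.* Take $m\in\{1,\dots,n\}$, and let each letter carry two bits $f$ and $e$.

Require $f_i\ge f_{i+1}$ for $i\ne n-1$, and require the $f$-bits of the last window to be $(0,1,1,0)$. These conditions say that $m<n$, and that $f_i=1$ exactly for $i<m$. Consequently $f_{i+m}=1$ exactly for $i\ge n-m$.

Next require $e_i=1-f_{i+1}$ when $f_i=1$, require $e_{i+m}=e_i$ when $f_{i+m}=0$, and require $e_{n-1}=1$. These conditions say that $m$ divides $n$, and that $e_i=1$ exactly when $m$ divides $i+1$.

A solution is thus an array with $m$ columns and $n/m$ rows. Each window sees horizontal and vertical neighbors and recognizes the borders. By the usual tableau construction, further components of the letters can require the rows to form an accepting run of a fixed one-tape nondeterministic machine, started on $m$ blank cells with marked ends.

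Let $L$ be accepted on one tape within $(t+2)^k$ steps, and put $m(t)=2(t+2)^k+1$. Our machine guesses $t$, checks on extra tracks that $m=m(t)$, and simulates the acceptor on $1^t$. This fits in $m$ cells and takes at most $m^h$ steps for a constant $h$.

We clock the machine in the standard way. It makes one pass across the tape and back for each simulated step, and then idles until a counter on extra tracks has counted $m^h$ passes. Every accepting run then has exactly $T(m)=2(m-1)m^h+1$ configurations.

Put $n=m(t)\,T(m(t))$, which is odd. Since $mT(m)$ is strictly increasing, a solution of length $n$ must have $m=m(t)$. So one exists exactly when $1^t\in L$. □

We now finish the proof of Proposition 2. By Lemma 1, take a port $p$ such that $p$ and $\bar p$ are both active, and let $A$ and $B$ be their classes. The sorts $(A,1),(A,2),(B,3),(B,4)$ are distinct even if $A=B$. Denote their bijections by $\rho_1,\dots,\rho_4$.

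For $i\in\{1,2\}$, $j\in\{3,4\}$ and $\sigma\in\{0,1\}$, let $\mu_{ij}^\sigma$ be the set of pairs $(x,y)$ such that, for some $\ell$,

$$M_{(p,i,j,\sigma+1),\ell}(x,y)=1\quad\text{and}\quad M_{(p,i,j,\sigma),\ell}(x,y)=0.$$

For canonical gauges, this means $\ell n+\rho_j(y)=K\rho_i(x)+\sigma$. Each $x$ then has exactly one such pair $(\ell,y)$. As $K$ is invertible modulo $n$, the relation $\mu_{ij}^\sigma$ is a perfect matching.

Give each $y$ a label at $\bar p$, consisting of a letter of $\Gamma$. Give each $x$ a label at $p$, consisting of four letters and two indices $\ell_0,\ell_1\in\{0,\dots,K-1\}$. Impose three conditions.

1. $\mu_{13}^\sigma=\mu_{24}^\sigma$ for $\sigma=0,1$.
2. If $(x,y)$ lies in $\mu_{13}^0$, $\mu_{13}^1$, $\mu_{14}^0$ or $\mu_{14}^1$, then the letter of $y$ is the first, second, third or fourth letter of $x$, respectively. For $\mu_{13}^\sigma$, every witnessing index $\ell$ equals $\ell_\sigma$.
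3. The four letters of $x$ form a tuple in $W$ if $\ell_0=\ell_1$, and in $W'$ otherwise.

Each condition concerns the entries at a single pair $(x,y)$, so zero entries in a prior can enforce it.

Suppose that the conditions hold and $H=H_0(n)$. By Lemma 3, the gauges are canonical. Condition 1 says that $\rho_3$ and $\rho_4$ define the same cyclic successor. Hence $\rho_4\equiv\rho_3-m\pmod n$ for some $m$.

Let $\lambda_i$ be the letter of the individual with $\rho_3$-rank $i$. If $K\rho_1(x)\equiv i\pmod n$, then the four partners of $x$ have $\rho_3$-ranks $i$, $i+1$, $i+m$ and $i+m+1$ modulo $n$. Moreover, $\ell_0\ne\ell_1$ exactly when $i=n-1$. So $(m,\lambda)$ is a solution.

Conversely, given a solution, choose a ranking with $\rho_4\equiv\rho_3-m$ and $K\rho_2\equiv K\rho_1-m$ modulo $n$. Take the matrices from claim 2 of Lemma 3, and the labels dictated by $\lambda$ and condition 2. All three conditions hold, and $H=H_0(n)$.

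By (1), the resulting tame model has MPE weight at least $\tau=2^{-\alpha H_0(n)+\alpha'n}$ exactly when $1^t\in L$. The threshold is computable in polynomial time. □

### C. Proof of Proposition 3

Let $\Sigma^*$ be the core of $\Sigma$. Its atoms are binary or ternary.

**Fusing along ternary atoms.** An *arrangement* is a scope of $\Sigma^*$ that has a ternary atom, with its variables renamed to $X,Y,Z$ in one of the six ways. Join two arrangements if they contain the same ternary atom. Let $\Sigma^\flat$ consist of

- the scopes of $\Sigma^*$ that have no ternary atom, and
- for each connected component $\mathcal K$ of arrangements, the set of its binary atoms, if there are any.

We use the following observation. Suppose that a variable $V$ occupies a position in a ternary atom of $\mathcal K$. Then $V$ also occupies every position linked to it, in some atom of $\mathcal K$. Indeed, the scope that gives the link can be renamed so that it contains this very ternary atom.

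It follows that a chain of links which joins two binary positions through ternary positions becomes a single link in $\Sigma^\flat$. So all binary positions of a class $C$ of $\Sigma^*$ lie in one class of $\Sigma^\flat$.

Since $C$ is not tight, some scope has a binary atom on $\{X,Y\}$ and a third variable $Z$, with $X$ and $Z$ in $C$. If this scope has no ternary atom, it belongs to $\Sigma^\flat$. Otherwise, let $\mathcal K$ be its component. Follow a chain of links from a ternary position of $Z$ to the first binary position on the chain. By the observation, $Z$ occupies this position in an atom of $\mathcal K$.

In both cases, a scope of $\Sigma^\flat$ shows that the class containing the binary positions of $C$ is not tight. Every class of $\Sigma^\flat$ arises in this way. Thus $\Sigma^\flat$ is nonempty and irreducible, and Proposition 2 gives tame hard models on it.

**From $\Sigma^\flat$ to $\Sigma^*$.** For each component $\mathcal K$ and each ternary atom in it, give the predicate of that atom a separate field that lists values for all binary atoms of $\mathcal K$. In each arrangement of $\mathcal K$, require these fields to agree with one another and with the binary atoms of the arrangement.

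For every grounding of $X,Y,Z$, connectivity forces the fields to list the true values. The requirements can always be met, because different groundings of a ternary atom give different ground atoms. The table of the fused scope can now be evaluated on one of these fields. If the fused scope has only two variables, its factors are repeated $n$ times. This is harmless, since they are 0 or 1. The new model is tame and has the same MPE weight.

**From $\Sigma^*$ to $\Sigma$.** Put each table on a scope of $\Sigma$ from which its scope arose, keeping priors as priors and ignoring deleted atoms. Set all other tables to 1.

A scope of $\Sigma^*$ with three variables has lost no variable, so its predicates have lost no position. By tameness, all tables with an entry other than 0 or 1 therefore give the same ground factors as before.

An assignment for $\Sigma^*$ extends to one for $\Sigma$ of the same weight, by making it independent of the deleted positions. Conversely, an assignment of positive weight for $\Sigma$ restricts to one for $\Sigma^*$ of the same weight, by fixing one individual in all deleted positions. The MPE weights agree. □

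### D. Proof of Theorem 2

**Empty core.** Take a model in $\mathcal F$, and represent its types and constants by groups. The *pattern* of a ground atom records which arguments are equal and which are named by which constants. Let $I$ be the set of positions at which the unnamed individuals first occur. Store the atom in a field, indexed by its pattern, of the atom of $P_I$ on these individuals. Different ground atoms are stored in different places.

For a grounding of a parfactor, the groups and equalities of the variables determine whether the constraint holds. They also determine the pattern of each atom. The positions in $I$ hold distinct variables, so the required atom of $P_I$ lies in the scope. Ill-typed and excluded groundings get the entry 1. Variables that occur in no atom of the scope are multiplied out as in Appendix A.

This is an equivalent model on $\Sigma(\mathcal F)$, and Proposition 1 applies.

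**Nonempty core.** The skeleton $\Sigma(\mathcal F)$ has two properties.

- (a) Each scope is invariant under exchanging two of its variables of the same type.
- (b) For any two positions of a predicate, there is a binary predicate that accompanies each of its atoms in every scope, on the variables at those two positions.

Here we disregard the one-atom scopes of the priors, which affect neither classes nor tightness.

Both operations preserve (a). They also preserve (b), since the positions of the accompanying predicate are linked to the two given positions and survive as long as those do. So the core $\Sigma^*$ has both properties. All positions in one class have the same type.

Let $\Sigma_3$ be the constraint-free skeleton whose scopes are the pairs of binary atoms, possibly equal, that share a variable within a scope of $\Sigma^*$. It is nonempty and three-variable. We show that it is irreducible.

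By (b), each position of $\Sigma^*$ has a fixed binary representative, which is always occupied by the same variable. Binary positions represent themselves. By (a), positions that are linked through comparable variables are also linked through a single variable. Hence linked positions have representatives that are linked in $\Sigma_3$. So the binary positions of a class $C$ of $\Sigma^*$ lie in one class of $\Sigma_3$.

Since $C$ is not tight, some atom contains a variable $X$ of $C$ and misses another variable $X'$ of $C$ in its scope. This atom has a second variable $Y$. By (b), the scope has a binary atom on $\{X,Y\}$. By (a), it also has the corresponding atom on $\{X',Y\}$. These two atoms form a scope of $\Sigma_3$, which shows that the class containing the binary positions of $C$ is not tight. Every class of $\Sigma_3$ arises in this way, so $\Sigma_3$ is irreducible.

Take a hard model on $\Sigma_3$ from Proposition 2, with domain $\mathcal D$. Give each type a copy of $\mathcal D\cup\{c\}$ as its population, where $c$ is a constant. Each predicate of $\Sigma_3$ is an original predicate $P$ with two retained positions. Store its value at $(x,y)$ in a separate field of the ground atom of $P$ that has $x,y$ at those positions and $c$ elsewhere.

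Each table, including each prior, now becomes a parfactor of a template from which its atoms came. Its constraint says that the variables of those atoms differ from $c$, and that all other variables equal $c$. This fixed model in $\mathcal F$ has the same ground factors as the hard model, and hence the same MPE weight. □
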